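# DEPTH ORDERING FROM TANGENTIAL ERROR: A SHORT PROOF OF THE HODGEDEPTH RECOVERY THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A basic problem in the analysis of layered tissue is to turn noisy local directions into a correct global ordering. The HodgeDepth estimator does this by extracting axes from local Jacobians, fusing them, choosing their signs, and integrating. Its main guarantee bounds the error of every recovered depth difference. We give a short, self-contained proof with the original constants. The proof follows only the component of each estimated axis that is tangent to the true layer. A one-line inequality then controls both extraction and fusion, and one sign lemma controls both smoothing and synchronization. No matrix perturbation theorem, M-matrix theory, or Perron–Frobenius theorem is invoked. The argument works in every spatial dimension and under a strictly weaker assumption on the Jacobians.

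## 1 INTRODUCTION

A depth coordinate is useful when it places tissue locations in the right order. Molecular measurements inform this order only locally, through axes that are noisy and have no preferred sign. HodgeDepth (Anonymous, 2026) assembles these axes into a scalar depth. Theorem 2 of that paper, *depth-order recovery from local Jacobian bounds*, is its guarantee for the complete estimator, and we take it as the main theorem.

The original proof measures errors as distances between matrices. Wedin's theorem bounds an angle, which is converted to a Frobenius distance between projectors and then to an operator distance. Inverse positivity of irreducible M-matrices allows these distances to be averaged. Weyl's inequality and an eigenvector equation convert the average back to an angle. Finally, the Perron–Frobenius theorem recovers the signs. We ask: *how much of this is needed to order the depths?*

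It is enough to follow one number per axis, the length of its tangential component. For a leading right singular vector of $A$, this length is at most $\|A\Pi\|/\|A\|$, where $\Pi$ projects onto the tangent space. The ratio is immediate to bound, both for a local Jacobian and for a fused matrix. The two remaining questions concern signs, and both are instances of the inequality $Tx\ge0$ for a positive semidefinite matrix with the sign pattern of a graph Laplacian.

This note provides:

- **A simpler proof of depth-order recovery.** Two elementary lemmas, each used twice, replace the four matrix theorems above and the conversions between angles and projector distances. Both lemmas are proved in full.
- **A weaker local hypothesis.** Only the relative size of the estimated tangential derivative matters. An example shows that this covers data excluded by the original hypothesis.
- **Short proofs of the companion theorems.** For completeness, we also prove the source's other two headline results, on geometric bias and mass coordinates. Here the simplifications are minor.

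## 2 RELATED WORK

**Depth recovery.** The closest work is Appendix A.13 of Anonymous (2026), together with its Theorem 5. We know of no other proof of the ordering theorem. We retain its change of signs before synchronization, and its final integration step, which is already elementary. That step draws on least-squares Hodge ranking (Jiang et al., 2011) and the electrical view of relative measurements (Barooah & Hespanha, 2008).

**Singular-vector perturbation.** Projecting an eigenvector equation onto a complementary subspace is the classical device behind the theorems of Davis & Kahan (1970) and Wedin (1972). The source also uses it for the fused axes. Cai & Zhang (2018) and Lyu & Wang (2020) develop general one-sided bounds. Lemma 1 is the most basic form of this device, and we do not claim it as new. Our observation is that its output at the extraction stage is exactly the input it needs at the fusion stage.

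**Positivity and synchronization.** Eigenvector synchronization, including its exactness on consistent measurements, is established in Singer (2011) and Cucuringu et al. (2012). Lemma 2 is a symmetric case of standard facts about M-matrices (Berman & Plemmons, 1994). Its proof uses the familiar splitting into positive and negative parts from the theory of Dirichlet forms (Beurling & Deny, 1958).

## 3 FROM LOCAL JACOBIANS TO A DEPTH ESTIMATE

We recall the estimator in the generality of the source's Appendix A.13. Vector norms are Euclidean, matrix norms are operator norms, and inequalities between vectors are entrywise. Let $G=(V,E)$ be a connected graph with $N\ge2$ vertices located at $s_i\in\mathbb R^m$. The source takes $m=2$.

### 3.1 LOCAL AXES AND FUSION

Let $L_g$ be the Laplacian of $G$ for positive edge weights. Let $C=\operatorname{diag}(c_i)$, with fidelities $c_i\ge0$ not all zero, and fix $\lambda_P,\epsilon_P>0$. If $c_i>0$, the raw axis $\tilde n_i$ is a unit leading right singular vector of the estimated Jacobian $\widehat J_i$. Otherwise it is an arbitrary unit vector. Define

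$$
T_0=C+\lambda_PL_g+\epsilon_PI,\qquad H=T_0^{-1}C,\qquad q_i=\sum_jH_{ij},\qquad Q_i=\sum_jH_{ij}\tilde n_j\tilde n_j^\top .
$$

The matrix $T_0$ is positive definite. The fused axis $\bar n_i$ is any unit leading eigenvector of $Q_i$.

### 3.2 SIGN SYNCHRONIZATION

Let $S$ be a symmetric matrix supported on the edges, with $S_{ij}$ a positive multiple of $\operatorname{sign}(\bar n_i^\top\bar n_j)$ on each edge. For any positive diagonal matrix $D$, put $K=D^{-1/2}SD^{-1/2}$. Let $\xi$ be an eigenvector for the largest eigenvalue $\lambda$ of $K$. The oriented normals are $\widehat n_i=\operatorname{sign}(\xi_i)\bar n_i$.

### 3.3 INTEGRATION

Orient each edge $e=(i,j)$, and put $x_e=s_j-s_i$ and $\ell_e=\|x_e\|$. For a scalar field $d$ and a vector field $z$ on $V$, let

$$
(Bd)_e=d_j-d_i,\qquad(\mathsf Az)_e=\tfrac12(z_i+z_j)^\top x_e .
$$

Given a positive diagonal matrix $W$ of edge weights, set $L=B^\top WB$. The estimated depth is $\widehat d=L^\dagger B^\top W\mathsf A\widehat n$, where $\dagger$ denotes the pseudoinverse. With $e_u$ the coordinate vector of vertex $u$, define

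$$
h_{uv}=e_v-e_u,\qquad j^{uv}=WBL^\dagger h_{uv},\qquad\zeta^{uv}=\mathsf A^\top j^{uv},
$$

and write $\zeta_i^{uv}\in\mathbb R^m$ for the block at vertex $i$.

## 4 FROM TANGENTIAL ERROR TO GLOBAL DEPTH

We state the main theorem first and then its two companions. Appendix A contains all proofs.

### 4.1 Recovery of the depth ordering

Let $d_\star$ be $C^3$ on a neighborhood of the edge segments, with $\|\nabla d_\star\|=1$ and with third derivative of norm at most $M$ on those segments. Write $n_i^\star=\nabla d_\star(s_i)$, $P_i^\star=n_i^\star(n_i^\star)^\top$, and $\Pi_i=I-P_i^\star$.

**Theorem A** (Depth ordering; Theorem 2 of Anonymous, 2026)**.** *Whenever $c_i>0$, assume that for some vector $b_i$ with $\kappa_i=\|b_i\|>0$,*

$$
\|\widehat J_i-b_i(n_i^\star)^\top\|\le\eta_i\le\kappa_i/2, \tag{1}
$$

*and put $p_i=2\eta_i/\kappa_i$. When $c_i=0$, put $p_i=1$. Assume that at every vertex*

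$$
t_i:=\frac1{q_i}\sum_jH_{ij}\big(p_j+\|P_j^\star-P_i^\star\|\big)<\frac12 .
$$

*Let $\varepsilon_i=\arcsin\frac{t_i}{1-t_i}$ and $\delta_i=2\sin(\varepsilon_i/2)$, and assume that on every edge*

$$
\angle(n_i^\star,n_j^\star)+\varepsilon_i+\varepsilon_j<\pi/2 . \tag{2}
$$

*Then a single sign $\sigma\in\{-1,1\}$ satisfies $\|\sigma\widehat n_i-n_i^\star\|\le\delta_i$ for all $i$ and, for all $u\ne v$,*

$$
\Big|\sigma(\widehat d_v-\widehat d_u)-\big[d_\star(s_v)-d_\star(s_u)\big]\Big|\le E_{uv}:=\sum_i\|\zeta_i^{uv}\|\,\delta_i+\frac M{12}\sum_e|j_e^{uv}|\,\ell_e^3 . \tag{3}
$$

*In particular, $\sigma\widehat d$ correctly orders each pair whose true depths differ by more than $E_{uv}$.*

The statement is deterministic, so all weights may depend on the data. The proof also shows that $q_i>0$ and $\xi_i\ne0$, so the normalization and the rounding are well defined.

### 4.2 Geometric bias

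Let $\Omega\subset\mathbb R^2$ be a bounded connected Lipschitz domain. Let $d_0$ be smooth near $\overline\Omega$, with $0<r_-\le r:=\|\nabla d_0\|\le r_+$, and put $n=\nabla d_0/r$. For a measurable weight $w$ between two positive constants, write $\|f\|_w^2=\int_\Omega w\|f\|^2$. Let $u_H$ minimize $\mathcal J(u)=\|\nabla u-n\|_w^2$ over $H^1(\Omega)$. Additive constants play no role below. On the contours $\Sigma_t=d_0^{-1}(t)$, for $t\in\mathcal I=d_0(\Omega)$, define

$$
A_k(t)=\int_{\Sigma_t}wr^{k-1}\,d\mathcal H^1,\qquad d\mu_t=\frac{w\,d\mathcal H^1}{A_0(t)\,r}.
$$

**Theorem B** (Geometric bias; Theorem 1 of Anonymous, 2026)**.** *Among functions $h(d_0)\in H^1(\Omega)$ with $h$ locally absolutely continuous, $\mathcal J$ has a minimizer $u_F=h_F(d_0)$, unique up to a constant. It satisfies $h_F'=A_1/A_2\in[1/r_+,1/r_-]$ almost everywhere, and*

$$
\mathcal D_F:=\mathcal J(u_F)=\int_{\mathcal I}\Big(A_0-\frac{A_1^2}{A_2}\Big)dt=\int_{\mathcal I}A_0\frac{\operatorname{Var}_{\mu_t}(r)}{\mathbb E_{\mu_t}[r^2]}\,dt, \tag{4}
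$$

$$
\|\nabla(u_H-u_F)\|_w^2=\mathcal D_F-\mathcal J(u_H). \tag{5}
$$

*Moreover, $\mathcal D_F=0$ if and only if $r=q(d_0)$ for a positive continuous function $q$.*

The source also assumes that the contours are connected. Our proof does not use this.

### 4.3 Mass coordinates

Let $x,y\in\mathbb R^N$ be true and fitted depths, and write $\|z\|_{2,N}^2=N^{-1}\sum_iz_i^2$. Let $F$ be the population distribution function of the true depth, and $F_N$ the empirical distribution function of $x$. Put $E_N=\inf_c\|y+c\mathbf 1-x\|_{2,N}$ and $\Delta_N=\sup_t|F_N(t)-F(t)|$.

**Theorem C** (Mass coordinates; Theorem 3 of Anonymous, 2026)**.** *Let $R_i$ be the rank of $y_i$, with tied ranks averaged. If $F$ has Lipschitz constant $M_F$, then*

$$
\|(R_i/N-F(x_i))_i\|_{2,N}\le2M_FE_N+\Delta_N .
$$

**Supporting results and extension.** Theorem A rests on a tangential bound (Lemma 1) and a sign lemma (Lemma 2). Its proof occupies Appendices A.1 and A.2 and is independent of Theorems B and C. Corollary 3 records the weaker hypothesis that the proof uses.

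## 5 DISCUSSION AND CONCLUSION

The ordering guarantee can be proved without bounding the distance from any estimated projector to its population counterpart, and without estimating a second eigenvalue. Tangential components are small at extraction and remain small under nonnegative averaging. The angular margin then makes the edge signs consistent, and integration is linear.

The geometric scope is that of the original result. The target must have unit gradient, and the margin (2) must hold on every edge. Synchronization with inconsistent edge signs requires a different argument.

# A PROOFS AND SUPPORTING RESULTS

## A.1 TANGENTIAL COMPONENTS AND SIGNS

**Lemma 1** (Tangential bound)**.** *If $x$ is a unit leading right singular vector of $A\ne0$ and $\Pi$ is an orthogonal projector, then $\|\Pi x\|\le\|A\Pi\|/\|A\|$.*

**Proof.** Take norms in $\|A\|^2\,\Pi x=\Pi A^\top Ax=(A\Pi)^\top Ax$. □

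**Lemma 2** (One sign)**.** *Let $T$ be symmetric and positive semidefinite, with $T_{ij}<0$ on the edges of the connected graph $G$ and $T_{ij}=0$ for all other $i\ne j$. If $x\ne0$ and $Tx\ge0$, then the entries of $x$ are all positive or all negative.*

**Proof.** Write $x=x^+-x^-$, where $x^\pm\ge0$ have disjoint supports. Then

$$
(x^-)^\top Tx^-=(x^-)^\top Tx^+-(x^-)^\top Tx\le0,
$$

because the first term on the right involves only off-diagonal entries of $T$. Semidefiniteness gives $Tx^-=0$, and hence $Tx^+=Tx\ge0$. Let $z$ be either $x^+$ or $x^-$. If $z_i=0$, then $0\le(Tz)_i=\sum_{j\sim i}T_{ij}z_j$ forces $z$ to vanish at every neighbor of $i$. By connectedness, each of $x^+$ and $x^-$ vanishes everywhere or nowhere. □

## A.2 PROOF OF THE ORDERING THEOREM

**Smoothing weights.** The $j$th column $x$ of $H$ solves $T_0x=c_je_j$. If $c_j=0$, then $x=0$. Otherwise $c_jx_j=x^\top T_0x>0$, so every entry of $x$ is positive by Lemma 2. Thus $H_{ij}\ge0$ and $q_i>0$ for all $i,j$.

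**Axes.** If $c_j>0$, then (1) and $(n_j^\star)^\top\Pi_j=0$ give $\|\widehat J_j\Pi_j\|\le\eta_j$ and $\|\widehat J_j\|\ge\kappa_j/2$. Lemma 1 yields

$$
\|\Pi_j\tilde n_j\|\le p_j, \tag{6}
$$

which also holds trivially when $c_j=0$. Hence $\beta_{ij}:=\|\Pi_i\tilde n_j\|\le p_j+\|P_j^\star-P_i^\star\|$. Since $\beta_{ij}^2\le\beta_{ij}$,

$$
\|Q_i\Pi_i\|\le\sum_jH_{ij}\beta_{ij}\le q_it_i,
\qquad
\|Q_i\|\ge(n_i^\star)^\top Q_in_i^\star=\sum_jH_{ij}(1-\beta_{ij}^2)\ge q_i(1-t_i).
$$

The matrix $Q_i$ is positive semidefinite, so $\bar n_i$ is a leading right singular vector. Lemma 1 now gives $\|\Pi_i\bar n_i\|\le t_i/(1-t_i)=\sin\varepsilon_i$. Equivalently, there are signs $\rho_i\in\{-1,1\}$ with

$$
\angle(\rho_i\bar n_i,n_i^\star)\le\varepsilon_i . \tag{7}
$$

**Orientation.** On each edge, (2), (7), and the triangle inequality for angles give $\angle(\rho_i\bar n_i,\rho_j\bar n_j)<\pi/2$. Therefore $\rho_i\rho_jK_{ij}>0$. With $Z=\operatorname{diag}(\rho_i)$, the positive semidefinite matrix $Z(\lambda I-K)Z$ thus has the sign pattern of Lemma 2, and it annihilates $Z\xi\ne0$. The numbers $\rho_i\xi_i$ are consequently nonzero and share one sign $\sigma$. It follows that $\sigma\widehat n_i=\rho_i\bar n_i$, and (7) gives

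$$
\|\sigma\widehat n_i-n_i^\star\|\le2\sin(\varepsilon_i/2)=\delta_i .
$$

**Integration.** Put $d^\star=(d_\star(s_i))_i$ and $\gamma=\mathsf An^\star-Bd^\star$. For $e=(i,j)$, let $f(t)=\nabla d_\star(s_i+tx_e)^\top x_e$, so that $|f''|\le M\ell_e^3$. Two integrations by parts give

$$
\gamma_e=\frac{f(0)+f(1)}2-\int_0^1f(t)\,dt=\frac12\int_0^1t(1-t)f''(t)\,dt,
\qquad\text{so}\qquad|\gamma_e|\le\frac{M\ell_e^3}{12}.
$$

Since $G$ is connected and $h_{uv}\perp\mathbf 1$, we have $B^\top j^{uv}=LL^\dagger h_{uv}=h_{uv}$. By definition, $h_{uv}^\top\widehat d=(j^{uv})^\top\mathsf A\widehat n$. Therefore

$$
h_{uv}^\top(\sigma\widehat d-d^\star)=(j^{uv})^\top(\sigma\mathsf A\widehat n-Bd^\star)=\sum_i(\zeta_i^{uv})^\top(\sigma\widehat n_i-n_i^\star)+\sum_ej_e^{uv}\gamma_e .
$$

Bounding each term proves (3). An error of at most $E_{uv}$ cannot change the sign of a gap larger than $E_{uv}$. This proves Theorem A. □

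## A.3 A WEAKER HYPOTHESIS ON THE JACOBIANS

**Corollary 3** (Ordering from tangential derivatives)**.** *Theorem A remains true if, at each vertex with $c_i>0$, hypothesis (1) and the definition of $p_i$ are replaced by*

$$
\widehat J_i\ne0,\qquad p_i\ge\|\widehat J_i\Pi_i\|/\|\widehat J_i\| .
$$

**Proof.** Hypothesis (1) was used only to obtain (6), which now follows directly from Lemma 1. □

**The extension is strict.** In the plane, let $d_\star$ be the first coordinate. Take $c_i>0$ and $\widehat J_i=\operatorname{diag}(1,2/5)$ at every vertex. Corollary 3 applies with $p_i=t_i=2/5$, since $\varepsilon_i=\arcsin(2/3)<\pi/4$. In (1), however, the second column forces $\eta_i\ge2/5$ and the first forces $\kappa_i\le1+\eta_i$. Every admissible choice thus has $2\eta_i/\kappa_i\ge4/7$, and the original requirement $t_i<1/2$ fails.

## A.4 PROOF OF THE GEOMETRIC-BIAS THEOREM

We follow the source in using coarea and orthogonality, and shorten the equality case. The coarea formula (Evans & Gariepy, 1992, §3.4) states that $\int_\Omega g\|\nabla d_0\|=\int_{\mathcal I}\int_{\Sigma_t}g\,d\mathcal H^1dt$ for Lipschitz $d_0$ and integrable $g$. It shows that $A_0,A_1,A_2$ are finite almost everywhere. They are positive because each contour contains an arc.

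**Optimality and identities.** Since $r_-A_1\le A_2\le r_+A_1$, the function $a=A_1/A_2$ takes values in $[1/r_+,1/r_-]$. Its primitive $h_F$ is therefore Lipschitz and admissible. For any competitor $u=h(d_0)$, coarea gives

$$
\mathcal J(u)=\int_\Omega w\,(h'(d_0)r-1)^2=\int_{\mathcal I}A_2(h'-a)^2\,dt+\int_{\mathcal I}\Big(A_0-\frac{A_1^2}{A_2}\Big)dt .
$$

This proves optimality and uniqueness. It also proves (4), because $\mathbb E_{\mu_t}[r^k]=A_k/A_0$. By minimality, $\nabla u_H-n$ is orthogonal to every gradient in the weighted inner product. Pythagoras' theorem then gives (5).

**Equality case.** If $r=q(d_0)$, every variance in (4) is zero. Conversely, suppose $\mathcal D_F=0$. By (4) and continuity, $r$ is constant on $\Sigma_t$ for almost every $t$. Given any $t\in\mathcal I$ and $s,s'\in\Sigma_t$, choose such levels $t_k\to t$. Because $\nabla d_0\ne0$, short segments through $s$ and $s'$ in the gradient direction can be parameterized continuously by $d_0$. For large $k$, they meet $\Sigma_{t_k}$ at points tending to $s$ and $s'$, so $r(s)=r(s')$. Thus $r=q(d_0)$, and restricting to one such segment shows that $q$ is continuous. □

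## A.5 PROOF OF THE MASS-COORDINATE THEOREM

As in the source, the key fact is that sorting gives the best matching. We handle ties with one projection.

Relabel so that $y_1\le\dots\le y_N$, and fix $c\in\mathbb R$. Put $a_i=F(x_i)$, $b_i=F(y_i+c)$, and $g_i=i/N$. Let $a^\uparrow$ be the nondecreasing rearrangement of $a$. The order statistics of $x$ satisfy $F_N(x_{(i)}-)\le i/N\le F_N(x_{(i)})$, so continuity of $F$ gives $|g_i-a_i^\uparrow|\le\Delta_N$.

If $i<k$ and $a_i>a_k$, swapping these entries lowers $\|a-b\|^2$ by $2(a_i-a_k)(b_k-b_i)\ge0$. Hence $\|a^\uparrow-b\|\le\|a-b\|$.

Averaging over the tied blocks of $y$ is an orthogonal projection that fixes $b$ and sends $g$ to $R/N$. Consequently,

$$
\|R/N-a\|_{2,N}\le\|g-b\|_{2,N}+\|b-a\|_{2,N}\le\Delta_N+2\|b-a\|_{2,N}\le\Delta_N+2M_F\|y+c\mathbf 1-x\|_{2,N}.
$$

Taking the infimum over $c$ proves Theorem C. □
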